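# Quantum Coding to Third Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed tolerated error, the quantum information carried by $n$ uses of a noisy channel is usually approximated by a term linear in $n$ and a Gaussian term of order $\sqrt n$. We study the next term for finite-dimensional channels. We show that a further $\frac12\log n$ is achievable for every channel and every input with positive coherent information, provided that the state of the environment does not commute with the joint state of reference and environment. The best previous general inner bound has no positive logarithmic term.

We also prove two outer bounds that determine the logarithm of the optimal code size up to a bounded remainder. For every generalized dephasing channel whose optimal inputs all have positive variance, covariant or not, the third order term is $\frac12\log n$, with or without classical post-processing. For the unassisted erasure channel with erasure probability in $(0,\frac12)$ there is no logarithmic term. The commutation condition in the inner bound therefore cannot be dropped.

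## I. Introduction

A quantum code of finite length cannot in general operate at capacity with small error. Tomamichel, Berta and Renes [1] proposed to quantify the loss by expanding the optimal rate in the number $n$ of channel uses at fixed fidelity. For the qubit dephasing channel, and for the erasure channel assisted by classical post-processing, they obtained three terms and a remainder $O(1/n)$ by reduction to classical coding problems. For general channels they gave a second order inner bound, as did Beigi, Datta and Leditzky [2]. They matched it for covariant generalized dephasing channels and asked whether covariance is needed. The strong converse for all generalized dephasing channels had been shown in [3].

Much has been learned since. The strong converse now holds for degradable channels [4] and indeed for all finite-dimensional channels [5, 6]. The one-shot bounds of Can and Wilde [7] and Cheng [8], combined with the third order expansion of hypothesis testing by Grootveld and Wilde [9], reduce the loss in the general inner bound to $O(1/n)$. The $\frac12\log n$ gained in hypothesis testing is used up in passing from a test to a code, so the resulting third order coefficient is zero.

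On the converse side, Mao and Fang [10] determined the second order term for nearly reversible channels and the third order term for depolarizing channels with low noise. For the unassisted erasure channel, Cheng [8] found the second order term for errors below one half. Wilde [11] found it for all errors, with remainder $O((\log n)^2/n)$, and left the third order term open.

Classical coding suggests what to expect. For nonsingular channels the random coding union bound gains $\frac12\log n$ [12, 13], and at positive dispersion no more can be gained [14]. For symmetric singular channels the gain is absent [15]. Here we give a quantum nonsingularity condition under which the gain is achievable, and we prove matching outer bounds for one nonsingular and one singular family.

*Outline:* Section II states the results and Section III fixes notation. Section IV proves a one-shot outer bound and the general inner bound. Section V treats dephasing and erasure channels.

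## II. Discussion of Results

An entanglement transmission code of dimension $m$ encodes half of a maximally entangled state of Schmidt rank $m$ into the inputs of $\mathcal N^{\otimes n}$ and decodes it from the outputs. Its error is one minus the fidelity with the original state. As in [1], $\hat R(n;\varepsilon)$ is the largest value of $\frac1n\log m$ at error at most $\varepsilon$. We write $\hat R^{\rm cpp}(n;\varepsilon)$ when local operations and two-way classical communication are allowed after the transmission. All systems are finite-dimensional, $\varepsilon\in(0,1)$ is fixed, and $n\to\infty$.

Sending half of a purification of an input $\rho$ through an isometric extension of $\mathcal N$ gives a pure state $\omega_{ABE}$ of reference, receiver and environment. The coherent information $I(A\rangle B)_\omega$ and its variance $V(A\rangle B)_\omega$ are the mean and variance of the observable $\log\omega_E-\log\omega_B$ in this state.

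Let $I_c(\mathcal N)$ be the maximal coherent information, and let $V_{\min}$ and $V_{\max}$ be the extreme variances among its maximizers. Put $V^\varepsilon=V_{\min}$ for $\varepsilon<\frac12$ and $V^\varepsilon=V_{\max}$ otherwise. The standard normal distribution function is $\Phi$.

### A. Generalized Dephasing Channels

A generalized dephasing channel has an isometric extension $|x\rangle\mapsto|x\rangle_B|\varphi_x\rangle_E$, where the $|x\rangle$ form an orthonormal basis and the $|\varphi_x\rangle$ are arbitrary unit vectors.

**Result 1.** *For every generalized dephasing channel $\mathcal N$ with $V_{\min}>0$, both $\hat R(n;\varepsilon)$ and $\hat R^{\rm cpp}(n;\varepsilon)$ equal*
$$
I_c(\mathcal N)+\sqrt{\frac{V^\varepsilon}{n}}\,\Phi^{-1}(\varepsilon)+\frac{\log n}{2n}+O\Big(\frac1n\Big).
$$

The hypothesis holds, for example, whenever the $\varphi_x$ are linearly independent and not mutually orthogonal. With two such vectors we recover the qubit expansion of [1, Result 1]. For channels with $V_{\min}>0$, the result answers the question about covariance in [1, Section V A], to one order higher than was asked.

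### B. Erasure Channel

The erasure channel delivers a $d$-dimensional input with probability $1-\beta$ and an orthogonal flag otherwise.

**Result 2.** *For the erasure channel with $d\ge2$ and $0<\beta<\frac12$, the unassisted boundary satisfies*
$$
\hat R(n;\varepsilon)=(1-2\beta)\log d+2\log d\,\sqrt{\frac{\beta(1-\beta)}n}\,\Phi^{-1}(\varepsilon)+O\Big(\frac1n\Big).
$$

The inequality "$\ge$" is known [7], [11, Theorem 3.1]. Our contribution is the outer bound.

### C. General Bounds

We call an input *nonsingular* if
$$
[\,1_A\otimes\omega_E,\ \omega_{AE}\,]\ne0 .
$$

**Result 3.** *For every channel and every nonsingular input with $I(A\rangle B)_\omega>0$,*
$$
\hat R(n;\varepsilon)\ge I(A\rangle B)_\omega+\sqrt{\frac{V(A\rangle B)_\omega}{n}}\,\Phi^{-1}(\varepsilon)+\frac{\log n}{2n}-O\Big(\frac1n\Big).
$$

For such inputs, the code dimension exceeds the one guaranteed by [7–9] by a factor of order $\sqrt n$.

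As an example, take amplitude damping with damping probability in $(0,\frac12)$ and a diagonal input of full rank. Then $\omega_E$ has distinct eigenvalues and $\omega_{AE}$ has a coherence between $|00\rangle$ and $|11\rangle$, so the input is nonsingular. In contrast, the maximally mixed input of the erasure channel is singular, and by Result 2 the conclusion of Result 3 fails for it.

## III. Notation, Information Measures, and Codes

Logarithms are natural in the proofs, and the results hold in any base. We put $\nu=n^{-1/4}$ and take $n$ large. The positive constants $c,C$ are independent of $n$ and may change from line to line. Maximally mixed states are denoted by $\pi$, entropy by $H$, and relative entropy by $D(\cdot\|\cdot)$. We write $\{X>Y\}$ for the projector onto the positive part of $X-Y$, and similarly for other spectral conditions. The marginal of a possibly unnormalized vector $\xi$ on $X$ is $\xi_X$.

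The Bures distance $\operatorname{dist}(X,Y)$ of positive operators is the least distance between their purifications. It satisfies $\operatorname{dist}(X,Y)^2\le\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$.

We often use the Berry–Esseen theorem. For a sum of $n$ independent, uniformly bounded variables with total variance at least $cn$, the normal approximation has error at most $C\nu^2$. In particular, each interval of length two has probability at most $C\nu^2$.

For $\sigma_X>0$, the expression $\|\sigma^{-1/2}\xi_X\sigma^{-1/2}\|^{1/2}$ is a norm in $\xi$. It is invariant under unitaries outside $X$ and under unitaries on $X$ that commute with $\sigma$. Suppose that $Z$ is the sum of a function of $\sigma_X$ and an observable outside $X$, and that $f(x)=\int\hat f(t)e^{itx}dt$. The triangle inequality then gives
$$
\xi_X\le\sigma\quad\Longrightarrow\quad(f(Z)\xi)_X\le\|\hat f\|_1^2\,\sigma. \tag{1}
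$$

The following is a variant of a smoothing lemma of Datta and Renner [16].

**Lemma 1.** *If $\xi_X\le S+\Delta$ with $S,\Delta\ge0$, there is an operator $O$ on $X$ with $(O\xi)_X\le S$ and $\|\xi-O\xi\|^2\le\operatorname{tr}\Delta$.*

*Proof.* Take $O=S(S+\Delta)^{-1}$, and use $S(S+\Delta)^{-1}S\le S$ and $\Delta(S+\Delta)^{-1}\Delta\le\Delta$. ∎

Let $M$ be the $m$-dimensional reference system of a code. Applying the adjoint of an unassisted decoder to the target state gives a test $P$ on $MB^n$ with
$$
0\le P\le1,\qquad \operatorname{tr}_MP=\tfrac1m\,1_{B^n}. \tag{2}
$$
The fidelity of the code is the expectation of $P$.

## IV. Proofs: General Bounds

### A. A General Outer Bound

The second inequality below is a testing bound of Nussbaum–Szkoła type [17]. Compare the third order testing converse of Cheng and Liu [18]. The first inequality will also be needed for the inner bound.

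**Lemma 2.** *Let $\tau_X,\tau_E>0$ and $Z=\log\tau_E-\log\tau_X$. Let $\xi$ be a vector on $XE$ with $\xi_E\le\tau_E$, and let $0\le P\le1$ act on $X$. Then for all real $\gamma$,*
$$
\|e^{-Z/2}P\xi\|^2\le\operatorname{tr}P\tau_X,\qquad
\langle\xi|P|\xi\rangle\le\langle\xi|(1+e^{\gamma-Z})^{-1}|\xi\rangle+e^\gamma\operatorname{tr}P\tau_X .
$$

*Proof.* The two marginals of $\tau_E^{-1/2}\xi$ have the same nonzero spectrum, so both are at most $1$. Hence $\|e^{-Z/2}P\xi\|^2\le\operatorname{tr}P\tau_XP\le\operatorname{tr}P\tau_X$.

With $f=(1+e^{\gamma-Z})^{-1}$ we have
$$
\langle\xi|P|\xi\rangle\le2\langle\xi|P\xi\rangle-\|P\xi\|^2\le\langle\xi|f|\xi\rangle+\langle P\xi|(f^{-1}-1)|P\xi\rangle .
$$
The first inequality bounds the last term. ∎

### B. A General Inner Bound

We use decoupling [19] with Gaussian random codes [20]. The output vector is cut into windows of unit width in the information density. As in the classical random coding union bound, each pair of windows is estimated according to their order. This produces two factors $n^{-1/2}$, one from the receiver (Lemma 3) and one from the environment (Lemma 5).

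Fix an input as in Result 3, with coherent information $I>0$ and variance $V$, and restrict $B,E$ to the supports of $\omega_B,\omega_E$. We have $V>0$. Otherwise $\omega_E^{it}$ would act on $|\omega\rangle$ as a unitary on $B$, and would leave $\omega_{AE}$ invariant. We also have $I<H(A)_\omega$, because the difference is $I(A:E)_\omega$ and $\omega_{AE}$ is not a product state.

From now on $A,B,E$ denote the $n$-fold systems. Put
$$
\Omega=|\omega\rangle^{\otimes n},\qquad\sigma_B=\Omega_B,\qquad\sigma_E=\Omega_E,\qquad Z=\log\sigma_E-\log\sigma_B .
$$
Fix $K$ and let $|\gamma-nI|\le K\sqrt n$. Constants may depend on $K$ but not on $\gamma$.

Choose a smooth $w\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}w(x-k)=1$. For the vector $\Omega$ define
$$
\Omega_k=w(Z-\gamma-k)\Omega,\qquad\Omega_+=\sum_{k\ge0}\Omega_k,\qquad\Omega_-=\Omega-\Omega_+,\qquad S=(\Omega_+)_E+\frac{\sigma_E}n .
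$$
Then $\|\Omega_k\|\le C\nu$ by Berry–Esseen, and $\|\Omega_+\|^2\ge\Pr[Z\ge\gamma]$.

Let $\{X,\bar X\}=\{B,E\}$ and suppose that $[\omega_X,\omega_{AX}]\ne0$. Then there is $u_0\in(0,1]$ such that
$$
\Gamma(u):=\operatorname{tr}_{AX}\big(\sigma_X^{iu}|\Omega\rangle\langle\Omega|\big)\quad\text{satisfies}\quad\|\Gamma(u)\|_1\le e^{-cnu^2}\quad(|u|\le u_0). \tag{3}
$$
Indeed, for $n=1$ Uhlmann's theorem identifies the norm with the root fidelity of $\omega_{AX}$ and $\omega_X^{iu}\omega_{AX}\omega_X^{-iu}$. Their trace distance is at least $c|u|$ for small $u$. The Fuchs–van de Graaf inequality and multiplicativity give (3).

**Lemma 3.** *If $[\omega_X,\omega_{AX}]\ne0$, then for all $k$ and $r\ge1$ we can write $\Omega_k=\eta+\eta'$ with*
$$
\eta_{\bar X}\le Cr\nu^2\sigma_{\bar X},\qquad\|\eta'\|\le C\nu e^{-cr^2}.
$$

*Proof.* We treat $X=E$, since the other case differs only in signs. Let $\hat v$ be a smooth even probability density supported in $[-u_0/2,u_0/2]$. Then $v>0$ on $[-2,2]$. For $x=\gamma+k$ and $\zeta=v(Z-x)\Omega$,
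$$
\zeta_B=\iint\hat v(t)\hat v(s)\,e^{-i(t-s)x}\,\sigma_B^{-it}\,\Gamma(t-s)\,\sigma_B^{is}\,dt\,ds .
$$
The Schmidt decomposition across $AE:B$ shows that $\|\sigma_B^{-1/2}\Gamma(u)\sigma_B^{-1/2}\|\le1$. So the region $|t-s|\le r\nu^2$ contributes a Hermitian operator bounded above by $Cr\nu^2\sigma_B$. By (3), the rest has trace norm at most $C\nu^2e^{-cr^2}$.

Lemma 1 now gives the claimed decomposition for $\zeta$. Apply $(w/v)(Z-x)$ to both parts and use (1). ∎

The operator $S$ need not commute with $\sigma_E$, and we must control its small eigenvalues.

**Lemma 4.** *If $[\omega_B,\omega_{AB}]\ne0$, then $\operatorname{tr}(\sigma_E-e^LS)_+\le CL^{-7}$ for all $L>0$.*

*Proof.* The left side is at most $1$, and it vanishes for $L\ge\log n$. So assume that $L$ is large and $L<\log n$. Let $T=\{\sigma_E>e^LS\}$, so that $\|T\Omega_+\|^2\le e^{-L}$. With $Y=(Z-\gamma)/\sqrt n$ define
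$$
h_\pm(z)=\langle\Omega|Te^{zY}|\Omega_\pm\rangle .
$$
It suffices to bound $\operatorname{tr}T\sigma_E=h_+(0)+h_-(0)$.

We first bound $h_+(it)$ for $|t|\le2\sqrt L$. Put $u=t/\sqrt n$. Let $\Lambda$ be the sum over all sites of $\log\omega_{AB}$, extended by zero outside its support, and let $\Theta=\log\sigma_E-\Lambda$. The single-site term $\Theta_1$ annihilates $|\omega\rangle$. Hence every unit vector $\chi$ satisfies
$$
|\langle\chi|e^{iu\Theta_1}|\chi\rangle-1|\le C|u|\,\|\chi-\omega\|^2 .
$$
Up to a phase, $e^{isY}\Omega$ equals $\chi^{\otimes n}$ with $\|\chi-\omega\|\le C|s|/\sqrt n$. Therefore
$$
\|(e^{iu\Theta}-1)e^{isY}\Omega\|\le C|s|\sqrt{|u|}.
$$

Let $\delta=n^{-1/8}$. Take a smooth cutoff $0\le f\le1$ that equals $1$ on $[\delta,1/\delta]$, is supported in $[0,2/\delta]$, and has $\int|s\hat f(s)|ds\le C/\delta$. Berry–Esseen and Chebyshev give $\|\Omega_+-f(Y)\Omega\|^2\le C\delta$. Thus
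$$
\|(e^{iu\Theta}-1)\Omega_+\|\le C\sqrt\delta+C\sqrt{|u|}/\delta\le Cn^{-1/16}.
$$
The unitaries $\sigma_B^{-iu}$ and $e^{iu\Lambda}$ commute with $T$, so
$$
|h_+(it)|\le\|Te^{iu\Theta}\Omega_+\|\le e^{-L/2}+Cn^{-1/16}\le Ce^{-cL}.
$$

Next, (3) with $X=B$ gives $|h_+(it)+h_-(it)|\le e^{-ct^2}$. Hence $|h_-(it)|\le e^{-cL}$ for $\sqrt L\le t\le2\sqrt L$.

Since $\Omega_-$ is supported on $Y\le0$, the entire function $h_-$ is bounded by $1$ on $\operatorname{Re}z\ge0$. Its $j$-th derivative is bounded there by $\|Y^j\Omega\|\le C_j$. The Poisson inequality for $\log|h_-|$ gives
$$
|h_-(x)|\le e^{-cx\sqrt L}\qquad(0<x\le\sqrt L).
$$
Take the finite difference of order $28$ at $0$ with step $L^{-1/4}$. It is $O(L^{-7})$, and each of its terms other than $h_-(0)$ is $O(e^{-cL^{1/4}})$. So $|h_-(0)|\le CL^{-7}$. ∎

**Lemma 5.** *For $k\ge0$ and $\kappa=k+1$ we can write $\Omega_k=\xi_k+\xi_k'$ with*
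$$
\langle\xi_k|\sigma_B\otimes S^{-1}|\xi_k\rangle\le C\kappa\nu^2e^{-\gamma-k/2},\qquad\|\xi_k'\|\le C\nu\kappa^{-3}.
$$

*Proof.* Suppose first that $[\omega_B,\omega_{AB}]=0$. Choose a Schmidt basis across $AB:E$ that diagonalizes $\sigma_B$. Then functions of $Z$ act on $\Omega$ as the same functions of an observable $\tilde Z$ on $E$ that commutes with $\sigma_E$. All operators involved are diagonal, and $S\ge w(\tilde Z-\gamma-k)^2\sigma_E$. For $\xi_k=\Omega_k$ the quadratic form is therefore at most
$$
\mathbb E\big[e^{-Z};\,|Z-\gamma-k|\le1\big]\le C\nu^2e^{-\gamma-k}.
$$

Otherwise apply Lemma 3 with $X=B$ and $r=\kappa$, and Lemma 4 with $L=\kappa/2$. They give
$$
(\Omega_k)_E\le aS+\Delta,\qquad a=C\kappa\nu^2e^{k/2},\qquad\Delta\ge0,\qquad\operatorname{tr}\Delta\le C\nu^2\kappa^{-6}.
$$
Let $\xi_k=O_E\Omega_k$ be the vector from Lemma 1, and let $\Pi_j=\{e^j\le\sigma_B<e^{j+1}\}$. Then $(\Pi_j\xi_k)_E\le aS$.

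The rank of this marginal is at most that of $(\Pi_j\Omega_k)_E$. This in turn is at most the number $N_j$ of eigenvalues of $\sigma_E$ that are at least $e^{j+\gamma+k-1}$. Exchanging the sums over $j$ and over eigenvalues gives
$$
\langle\xi_k|\sigma_B\otimes S^{-1}|\xi_k\rangle\le a\sum_je^{j+1}N_j\le Cae^{-\gamma-k}\operatorname{tr}\sigma_E .\qquad∎
$$

**Theorem 6.** *For a nonsingular input with $I>0$, for $|\gamma-nI|\le K\sqrt n$ and for large $n$, there is an entanglement transmission code of dimension $m=\lfloor\sqrt n\,e^\gamma\rfloor$ with fidelity at least $\Pr[Z\ge\gamma]-C/\sqrt n$.*

*Proof.* Let $G:A\to M$ have independent centered complex Gaussian entries of variance $1/m$. Put $\psi=G\Omega$ and $\psi_+=G\Omega_+$. For fixed vectors $\xi,\eta$ define an operator on $ME$ by
$$
[\![\xi,\eta]\!]=\operatorname{tr}_B|G\xi\rangle\langle G\eta|-\pi_M\otimes\operatorname{tr}_{AB}|\xi\rangle\langle\eta| .
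$$
It has mean zero. Wick's formula and Cauchy–Schwarz give
$$
\mathbb E\big\|[\![\xi,\eta]\!]\big\|_2^2=m\,\mathbb E\big\|\operatorname{tr}_M[\![\xi,\eta]\!]\big\|_2^2=\operatorname{tr}\xi_B\eta_B,\qquad
\mathbb E\big\|[\![\xi,\eta]\!]\big\|_1\le2\|\xi\|\|\eta\|. \tag{4}
$$

*Step 1: decoding $\psi_+$.* Let $\Xi_k=\Omega_0+\dots+\Omega_{k-1}+\frac12\Omega_k$, so that
$$
|\Omega_+\rangle\langle\Omega_+|=\sum_{k\ge0}\big(|\Omega_k\rangle\langle\Xi_k|+|\Xi_k\rangle\langle\Omega_k|\big).
$$
Nonsingularity allows us to apply Lemma 3, with $X=E$ and $r=\kappa=k+1$, to each summand of $\Xi_k$. This gives $\Xi_k=\eta_k+\eta_k'$ with
$$
(\eta_k)_B\le C\kappa^3\nu^2\sigma_B,\qquad\|\eta_k'\|\le C\kappa\nu e^{-c\kappa^2}.
$$

Put $\Sigma=\pi_M\otimes S$ and $X=\sum_{k\ge0}\Sigma^{-1/2}[\![\xi_k,\eta_k]\!]$. By (4) and Lemma 5,
$$
\big(\mathbb E\|X\|_2^2\big)^{1/2}\le C\sum_{k\ge0}\big(m\cdot\kappa^3\nu^2\cdot\kappa\nu^2e^{-\gamma-k/2}\big)^{1/2}\le C\nu .
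$$
Moreover $(\psi_+)_{ME}=\Sigma+\Sigma^{1/2}X+X^\dagger\Sigma^{1/2}+X'$, where
$$
\mathbb E\|X'\|_1\le\frac1n+4\sum_{k\ge0}\big(\|\xi_k\|\|\eta_k'\|+\|\xi_k'\|\|\Xi_k\|\big)\le C\nu^2 .
$$

The operator $(\Sigma^{1/2}+X)^\dagger(\Sigma^{1/2}+X)$ is within Bures distance $\|X\|_2$ of $\Sigma$. It differs from $(\psi_+)_{ME}$ by at most $\|X'\|_1+\|X\|_2^2$ in trace norm. Hence
$$
\mathbb E\operatorname{dist}\big((\psi_+)_{ME},\pi_M\otimes S\big)^2\le C\nu^2 .
$$
By Uhlmann's theorem, an isometry on $B$ brings $\psi_+$ within this distance of the product of a maximally entangled state and a purification of $S$. The corresponding decoder has a test $P$ as in (2) with
$$
\mathbb E\langle\psi_+|P|\psi_+\rangle\ge\|\Omega_+\|^2-C\nu^2. \tag{5}
$$

*Step 2: the marginals of $\psi$.* Since $I>0$, the vector $\xi=\{Z\ge0\}\Omega$ is within $e^{-cn}$ of $\Omega$. By (4),
$$
\mathbb E\big\|\sigma_E^{-1/2}\operatorname{tr}_M[\![\xi,\Omega]\!]\big\|_2^2=\tfrac1m\langle\xi|e^{-Z}|\xi\rangle\le\tfrac1m .
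$$
Hölder's inequality and (4) then give $\mathbb E\|\psi_E-\sigma_E\|_1\le e^{-cn}$. Lemma 1 provides $\hat\psi$ with $\hat\psi_E\le\sigma_E$ and $\mathbb E\|\psi-\hat\psi\|^2\le e^{-cn}$.

Next choose $I<h<H(A)_\omega$ and split $\Omega_A$ at the eigenvalue $e^{-nh}$. The large eigenvalues have exponentially small total weight. Applying Wick's formula to the others gives
$$
\mathbb E\|\psi_M-\pi_M\|_1\le\sqrt{me^{-nh}}+e^{-cn}.
$$
Thus $\tilde\psi=(m\psi_M)^{-1/2}\psi$, which is defined almost surely, satisfies $\mathbb E\|\psi-\tilde\psi\|^2\le e^{-cn}$. It arises from $\Omega$ by an operator on the reference alone, and $\tilde\psi_M=\pi_M$. It is therefore the output of an isometric encoder followed by the channel.

*Step 3: restoring the lower windows.* Define $\hat\psi_k$ and $\hat\psi_\pm$ with the same functions of $Z$ as for $\Omega$. By (1), $(\hat\psi_k)_E\le C\sigma_E$. Apply the first inequality of Lemma 2 with $\tau_X=1_M\otimes\sigma_B$. For $\zeta\in\{\hat\psi,\hat\psi_k\}$ it gives
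$$
|\langle\zeta|P|\hat\psi_k\rangle|\le\|e^{-Z/2}P\zeta\|\,\|e^{Z/2}\hat\psi_k\|\le Cm^{-1/2}e^{(\gamma+k)/2}\|\hat\psi_k\|\le C\nu e^{k/2}\|\hat\psi_k\| .
$$
Sum over $k<0$, using the triangle inequality for $\|P^{1/2}\hat\psi_-\|$ and then Cauchy–Schwarz. We obtain
$$
\langle\hat\psi_+|P|\hat\psi_+\rangle-\langle\hat\psi|P|\hat\psi\rangle
\le2|\langle\hat\psi|P|\hat\psi_-\rangle|+\langle\hat\psi_-|P|\hat\psi_-\rangle
\le C\nu\sum_{k<0}e^{k/4}\|\hat\psi_k\| .
$$
The right side has expectation at most $C\nu^2$. Together with (5) and Step 2, this shows $\mathbb E\langle\tilde\psi|P|\tilde\psi\rangle\ge\Pr[Z\ge\gamma]-C\nu^2$. Some realization of $G$ attains this value. ∎

Now take $\gamma=nI+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-b$ with a sufficiently large constant $b$. By Berry–Esseen, the fidelity in Theorem 6 is at least $1-\varepsilon$ for large $n$. This proves Result 3.

## V. Proofs: Examples

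### A. Generalized Dephasing Channels

Let the input alphabet have $d$ letters. For a distribution $p$ put
$$
\varphi_p=\sum_xp(x)|\varphi_x\rangle\langle\varphi_x|,\qquad I(p)=H(p)-H(\varphi_p).
$$
Join two letters when their vectors are not orthogonal, and let $\mathcal X_j$ be the connected components of this graph. Different components span orthogonal subspaces of $E$.

**Lemma 7.** *Among distributions on $\mathcal X_j$, the function $I$ has a unique maximizer $p_j$, and $p_j$ has full support. With $Q_j=I(p_j)$,*
$$
I(p)\le Q_j-c|p-p_j|^2,\qquad
\langle\varphi_x|\log\varphi_{p_j}|\varphi_x\rangle-\log p_j(x)=Q_j\quad(x\in\mathcal X_j). \tag{6}
$$

*Proof.* Suppose that $p$ does not have full support, and let $\Pi$ project onto the support of $\varphi_p$. By connectedness some unused letter has $\Pi\varphi_x\ne0$. Giving it weight $s$ raises $H(p)$ by $s\log\frac1s+O(s)$. Pinching by $\Pi$ shows that $H(\varphi_p)$ rises by at most $\|(1-\Pi)\varphi_x\|^2s\log\frac1s+O(s)$. So $p$ is not a maximizer.

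Now let $p$ have full support, and consider a direction $(a_xp(x))_x$ with sum zero. The operators $\Lambda_x=p(x)\varphi_p^{-1/2}|\varphi_x\rangle\langle\varphi_x|\varphi_p^{-1/2}$ sum to the identity. Put $F=\sum_xa_x\Lambda_x$. In an eigenbasis of $\varphi_p$ with eigenvalues $\mu_i$, the second derivative of $I$ is
$$
\sum_{i,k}|F_{ik}|^2\mu_i\mu_k\frac{\log\mu_i-\log\mu_k}{\mu_i-\mu_k}-\sum_xp(x)a_x^2
\le\operatorname{tr}\varphi_pF^2-\sum_xp(x)a_x^2
=-\sum_x\operatorname{tr}\varphi_p(a_x-F)\Lambda_x(a_x-F).
$$
The inequality uses that the coefficient of $|F_{ik}|^2$ is at most $(\mu_i+\mu_k)/2$, strictly so if $\mu_i\ne\mu_k$.

A vanishing second derivative therefore forces $[F,\varphi_p]=0$ and $F\varphi_x=a_x\varphi_x$ for all $x$. By connectedness $a$ is then constant, hence zero. So the Hessian is negative definite, which gives uniqueness and the quadratic bound. The identity in (6) expresses stationarity. ∎

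**Inner bound.** An input with diagonal $p$ has coherent information at most $I(p)$. Equality holds only if $\omega_B$ is diagonal, and then the input has the same variance as $\operatorname{diag}p$. Also, $I$ is affine under mixing of different components.

Hence $Q:=I_c(\mathcal N)=\max_jQ_j$. By (6), the variances of the maximizers are the convex combinations, over components with $Q_j=Q$, of
$$
V_j=\sum_xp_j(x)\operatorname{Var}_{\varphi_x}(\log\varphi_{p_j}).
$$
A diagonal maximizer is singular only if each $\varphi_x$ in its support is an eigenvector of $\varphi_p$, and then its variance is zero. Moreover $Q_j>0$ for every component with at least two letters, by strict concavity. So if $V_{\min}>0$, Result 3 applies to a diagonal maximizer of variance $V^\varepsilon$. This proves the inner bound in Result 1.

We can also check the example in Section II A. If $V_j=0$, connectedness makes $\varphi_{p_j}$ proportional to a projector. For linearly independent vectors this forces orthogonality, so $\mathcal X_j$ is a single letter and $Q_j=0$. Such a component is not optimal unless all vectors are mutually orthogonal.

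**Outer bound.** We use two published facts. By [1, Lemma 1], a cpp-assisted code of dimension $m$ and error $\varepsilon$ satisfies
$$
\log m\le\sup_\rho\inf_\sigma D_H^\varepsilon\big(\mathcal N^{\otimes n}(\psi^\rho)\,\big\|\,\sigma\big).
$$
Here $\psi^\rho$ purifies $\rho$, and $\sigma$ ranges over the Rains set, which contains all subnormalized separable states. The quantity $e^{-D_H^\varepsilon}$ is the least $\operatorname{tr}P\sigma$ among tests $P$ that accept the first argument with probability at least $1-\varepsilon$. By [3, Proposition 2], the supremum may be restricted to inputs invariant under any finite group for which the channel is covariant.

We use permutations of the sites and diagonal sign changes. The input is then a permutation-invariant distribution $\mathsf P$ on strings $\mathbf x$. Take $\sigma=\sum_{\mathbf x}q(\mathbf x)|\mathbf{xx}\rangle\langle\mathbf{xx}|$ and $\tau=\sum_{\mathbf x}\mathsf P(\mathbf x)|\varphi_{\mathbf x}\rangle\langle\varphi_{\mathbf x}|$. Lemma 2, applied on the span of the $|\mathbf{xx}\rangle$, shows that some such $\mathsf P$ satisfies, for all subnormalized $q$ positive on its support,
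$$
1-\varepsilon\le\sum_{\mathbf x}\mathsf P(\mathbf x)\Big\langle\varphi_{\mathbf x}\Big|\frac{\tau}{\tau+e^\gamma q(\mathbf x)}\Big|\varphi_{\mathbf x}\Big\rangle+\frac{2e^\gamma}m . \tag{7}
$$
Set $\gamma=nQ+\sqrt{nV^\varepsilon}\,\Phi^{-1}(\varepsilon)+b$ with $b$ a large constant. We will bound the sum by $1-\varepsilon-(cb-C)\nu^2$ for large $n$, with $c,C$ independent of $b$. For large $b$, (7) then forces $m\le\sqrt n\,e^\gamma$, which completes Result 1.

*Step 1: types.* Strings with different sequences of component labels have orthogonal environment supports. We give each label sequence the same weight under $q$ as under $\mathsf P$. This weight cancels in the fraction in (7), so it suffices to treat one label sequence, with uniform constants.

Let component $j$ occur $n_j$ times, and omit those that do not occur. Let $t=(t_j)$ list the types within the components. The distribution $\mathsf P$ is uniform on each type class $\mathcal T_t$. Write $\rho_t$ for the average of $|\varphi_{\mathbf x}\rangle\langle\varphi_{\mathbf x}|$ over $\mathcal T_t$, so that $\tau=\sum_t\mathsf P(\mathcal T_t)\rho_t$. Define
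$$
\Delta_t=\sum_jn_j\big(Q-Q_j+|t_j-p_j|^2\big).
$$
By (6), $\sum_jn_jI(t_j)\le nQ-c_0\Delta_t$ for some $c_0\in(0,1]$. Put $C_0=1/\min_{j,x}p_j(x)$ and $\theta=c_0/(2C_0+4)$.

Following the idea of Gaussian weights in [14], let
$$
q(\mathbf x)=c\exp\Big(-\sum_jn_jH(t_j)-\theta\Delta_t\Big),\qquad z_t=e^\gamma q(\mathbf x)\qquad(\mathbf x\in\mathcal T_t).
$$
This is subnormalized for small $c$. Indeed, near $p_j$ Stirling's formula bounds the sum over $t_j$ by a Gaussian Riemann sum, and the other types have exponentially small total weight.

Let $\tilde t_j=(1-\theta)t_j+\theta p_j$, and put
$$
\sigma_t=\bigotimes_j\varphi_{\tilde t_j}^{\otimes n_j},\qquad L_t=\log\sigma_t,\qquad u_t=\log z_t-(C_0+1)\theta\Delta_t .
$$
In any state $\rho_{t'}$, the observable $L_t$ is distributed as a sum of $n$ independent, uniformly bounded variables. In $\rho_t$ its mean is at most $-\sum_jn_jH(\varphi_{t_j})$. Hence
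$$
u_t-\operatorname{tr}\rho_tL_t\ge\gamma-nQ+\tfrac{c_0}2\Delta_t-C. \tag{8}
$$
By Lipschitz continuity in $t_j$, its variance $v_t$ lies within $C\sqrt{n\Delta_t}$ of the interval $[nV_{\min},nV_{\max}]$.

Call $t$ *near* if $\Delta_t\le\delta n$, for a small fixed $\delta$, and *far* otherwise. Let $\lambda$ be the total probability of the far types. For near $t$ we have $v_t\ge cn$ and
$$
\sqrt{v_t}\,\Phi^{-1}(\varepsilon)\le\sqrt{nV^\varepsilon}\,\Phi^{-1}(\varepsilon)+C\sqrt{\Delta_t}.
$$
Since $\frac{c_0}2\Delta_t-C\sqrt{\Delta_t}$ is bounded below, (8) and Berry–Esseen give
$$
\operatorname{tr}\rho_t\{L_t\ge u_t\}\le1-\varepsilon-(cb-C)\nu^2. \tag{9}
$$

Let $j_*$ be a most frequent component, so that $n_{j_*}\ge n/d$. If $t$ and $t'$ are near, this component is optimal and both $t_{j_*}$ and $t'_{j_*}$ are close to $p_{j_*}$. So $L_t$ has variance at least $cn$ in $\rho_{t'}$. For near $t$ and $\Pi_k=\{u_t-k\le L_t<u_t-k+1\}$ it follows that
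$$
\operatorname{tr}\rho_t\Pi_k\le C\nu^2,\qquad\operatorname{tr}\tau\Pi_k\le C\nu^2+\lambda. \tag{10}
$$

*Step 2: comparing $\rho_t$ with $\sigma_t$.* We claim that for near $t$, every projector $\Pi'\le\Pi_k$ and every $r\ge1$,
$$
\operatorname{tr}\rho_t\Pi'\le Ce^{C_0\theta\Delta_t}\big(r^d\operatorname{tr}\sigma_t\Pi'+\nu^2e^{-cr^2}\big). \tag{11}
$$

Bounding relative entropy by the $\chi^2$ divergence gives $D(t_j\|\tilde t_j)\le C_0\theta|t_j-p_j|^2$. By Stirling's formula, for every $t$ the probability $s_t$ of $\mathcal T_t$ under the product of the $\tilde t_j$ satisfies
$$
s_t\ge c\,e^{-C_0\theta\Delta_t}\prod_jn_j^{-(|\mathcal X_j|-1)/2}. \tag{12}
$$

Give each letter a phase $\alpha_x\in[-\pi,\pi]$, with one phase in each component fixed at zero. Then $s_t\rho_t$ is a Fourier coefficient of
$$
\Gamma(\alpha)=\bigotimes_j\Gamma_j(\alpha_j)^{\otimes n_j},\qquad
\Gamma_j(\alpha_j)=\sum_{x\in\mathcal X_j}\tilde t_j(x)e^{i\alpha_x}|\varphi_x\rangle\langle\varphi_x| .
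$$
The norm $\|\Gamma_j\|_1$ is the root fidelity between the state with entries $\sqrt{\tilde t_j(x)\tilde t_j(y)}\langle\varphi_y|\varphi_x\rangle$ and its conjugate by $\operatorname{diag}(e^{i\alpha_x})$. By connectedness and $\tilde t_j\ge\theta p_j$, their trace distance is at least $c|\alpha_j|$. Thus
$$
\|\Gamma(\alpha)\|_1\le e^{-cN(\alpha)},\qquad N(\alpha)=\sum_jn_j|\alpha_j|^2 .
$$

The polar decomposition gives
$$
\|\Pi_k\Gamma\Pi_k\|_1\le\big(\operatorname{tr}\Pi_k|\Gamma|\cdot\operatorname{tr}\Pi_k|\Gamma^\dagger|\big)^{1/2}\le C\nu^2e^{-cN(\alpha)} .
$$
For the last inequality, suppose first that $|\alpha_{j_*}|$ is below a small constant. By continuity, $L_t$ has variance at least $cn$ in the product states proportional to $|\Gamma|$ and $|\Gamma^\dagger|$, and Berry–Esseen applies. Otherwise $N(\alpha)\ge cn$, and the factor $\nu^2$ is obtained by decreasing $c$.

On the region $N(\alpha)\le r^2$ we use $|\operatorname{tr}\Gamma\Pi'|\le\operatorname{tr}\sigma_t\Pi'$. Outside it we use the last display. Rescaling each $\alpha_j$ by $\sqrt{n_j}$ in the Fourier integral cancels the product in (12), and (11) follows.

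*Step 3: near types.* We must bound $g_t=\operatorname{tr}\rho_t\,\tau(\tau+z_t)^{-1}$. For $k\ge1$ let $\Pi_k'=\{\Pi_k\tau\Pi_k>z_te^{-k/2}\}$. Its rank is at most $z_t^{-1}e^{k/2}\operatorname{tr}\tau\Pi_k$, so by (10)
$$
\operatorname{tr}\sigma_t\Pi_k'\le Ce^{-(C_0+1)\theta\Delta_t-k/2}(\nu^2+\lambda).
$$
Apply (11) with $r^2$ a large constant multiple of $k+\Delta_t$. This gives $\operatorname{tr}\rho_t\Pi_k'\le Ce^{-k/4}(\nu^2+\lambda)$. Taking the geometric mean with the first bound in (10) yields
$$
\sum_{k\ge1}\operatorname{tr}\rho_t\Pi_k'\le C\big(\nu^2+\nu\sqrt\lambda\big).
$$

Let $\Pi=\sum_{k\ge1}(\Pi_k-\Pi_k')$. The identity
$$
\langle\chi|\tau(\tau+z)^{-1}|\chi\rangle=\min_\zeta\big(\|\chi-\zeta\|^2+z^{-1}\langle\zeta|\tau|\zeta\rangle\big)
$$
implies $\tau(\tau+z_t)^{-1}\le1-\Pi+z_t^{-1}\Pi\tau\Pi$. By the triangle inequality and (10),
$$
z_t^{-1}\operatorname{tr}\rho_t\Pi\tau\Pi\le\Big(\sum_{k\ge1}e^{-k/4}\sqrt{\operatorname{tr}\rho_t\Pi_k}\Big)^2\le C\nu^2 .
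$$
Together with (9), this gives $g_t\le1-\varepsilon-(cb-C)\nu^2+C\nu\sqrt\lambda$.

*Step 4: far types.* Let $T=\{\tau>z_t/n\}$, whose rank is at most $n/z_t$, and let $\Pi=\{L_t<u_t-(d+2)\log n\}$. By (12), $\rho_t\le Cn^de^{C_0\theta\Delta_t}\sigma_t$. Hence
$$
g_t\le\tfrac1n+2\operatorname{tr}\rho_t(1-\Pi)+2\operatorname{tr}T\Pi\rho_t\Pi\le\tfrac Cn ,
$$
where the middle term is bounded by (8) and Chebyshev's inequality.

Averaging over all types, for large $n$ the sum in (7) is at most
$$
1-\varepsilon-(cb-C)\nu^2+C\nu\sqrt\lambda-\tfrac12(1-\varepsilon)\lambda .
$$
The last two terms add up to at most $C\nu^2$. This proves Result 1. ∎

### B. The Erasure Channel

As in [8, 11], we condition on the number $l$ of erasures. We bound all the conditional fidelities $F_l$ by tails of a single random variable, defined through a slightly noisier erasure channel. An entropy inequality then shows that, up to a bounded total, what a code gains above the threshold value of $l$ it loses below it.

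We allow any state on $MA^n$ as the channel input. By linearity of the fidelity we may take a pure state $\psi$. Depolarize each site of $\psi_{A^n}$ with probability $1/n$, add $\pi^{\otimes n}$, and call the result $\tau$. For $T\subseteq[n]$ put $J_T=\log(d^{|T|}\tau_T)$. Then $\operatorname{tr}\tau=2$ and, for $i\notin T$,
$$
\psi_T\le4\tau_T,\qquad0\le J_T\le Cn,\qquad n^{-1}e^{J_T}\le e^{J_{T\cup i}}\le n\,e^{J_T}. \tag{13}
$$

Fix $\beta<\beta'<\frac12$ and $\eta\in(0,1]$ with $(1+\eta)\beta'<1-\beta'$. Let $T$ contain each site independently with probability $\beta'$, and let $S$ be its complement. Measuring the commuting observables
$$
W_T=J_T-J_S,\qquad Y_T=(1+\eta)J_T-J_S
$$
on $\psi$ defines random variables $W$ and $Y$. They satisfy $Y\ge W$ and $Y\ge(1+\eta)W$.

**Lemma 8.** *For $l\le(\beta+\beta')n/2$ and all real $x$,*
$$
F_l\le\Pr[W>x]+C\big(e^xd^{\,n-2l}/m\big)^{1/2}+e^{-cn}.
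$$

*Proof.* Except with probability $e^{-cn}$ we have $|T|\ge l$. In that case choose the erased set as a uniform $l$-element subset of $T$, and let $U$ be the rest of $T$. The decoder test $P$ acts on $MUS$. It satisfies $P\le P'\otimes1_U$ with $P'=d^{|U|}\operatorname{tr}_UP$, and (2) gives $\operatorname{tr}_MP'=(d^{2|U|}/m)1_S$.

Let $\Pi_k=\{k\le J_T<k+1\}$ and $\xi=\sum_k\Pi_k\{J_S\ge k-x\}\psi$. Then $\|\psi-\xi\|^2\le\Pr[W>x\mid T]$. The $MS$-marginal of $\Pi_k\psi$ has norm $\|\Pi_k\psi_T\Pi_k\|\le4d^{-|T|}e^{k+1}$. Summing over $k$ gives
$$
\xi_{MS}\le Cd^{-|T|}e^x\,1_M\otimes e^{J_S},\qquad\text{so}\qquad\langle\xi|P|\xi\rangle\le Ce^xd^{\,n-2l}/m .
$$
Apply the triangle inequality to $\|P^{1/2}\psi\|\le1$, square, and average. ∎

Put $y=n^{2/5}$ and fix $\Lambda\ge1$. Let $u(x)=u_0(x/y)$, where $u_0$ is smooth and nondecreasing, and equals $0$ on $(-\infty,-2]$, $1$ on $[-1,1]$, and $\sqrt\Lambda$ on $[2,\infty)$.

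**Lemma 9.** $\ \mathbb E[u(Y)^2Y]\le C+Cn^{3/10}\Pr[|Y|\ge y/2]$.

The proof applies a chain rule argument, of the kind used for additivity of degradable channels [21], to a reweighted state. The reweighting is in the spirit of the change of measure method of Tyagi and Watanabe [22].

*Proof.* Let $\xi^T=u(Y_T)\psi$. For a set $X$ of sites put $D_X(\xi)=\operatorname{tr}\xi_X\log(d^{|X|}\xi_X)$.

*Step 1: passing to entropies.* We have $\langle\xi|J_X|\xi\rangle=D_X(\xi)-D(\xi_X\|\tau_X)$ and
$$
-2\le D(\xi_X\|\tau_X)\le\operatorname{tr}\big(\xi_X\tau_X^{-1/2}\big)^2 .
$$
The upper bound follows by comparison with the sandwiched Rényi divergence of order two. Its fourth root is a Schatten norm of $\xi$, viewed as a matrix and multiplied by $\tau_X^{-1/4}$.

Write $\xi^T=\psi+\zeta$, so that $\|\zeta\|^2\le C\Pr[|Y|\ge y\mid T]$. On the spectrum of $Y_T$, the function $u-1$ agrees with some $f$ that has $\|f\|_2^2\le Cn$ and $\|f'\|_2^2\le C/y$. Thus $\|\hat f\|_1^2\le C\|f\|_2\|f'\|_2\le Cn^{3/10}$, and (1) gives $\zeta_S\le Cn^{3/10}\tau_S$. It follows that $D(\xi^T_S\|\tau_S)\le C+Cn^{3/10}\|\zeta\|^2$. Hence
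$$
\mathbb E[u(Y)^2Y]\le\mathbb E\big[(1+\eta)D_T(\xi^T)-D_S(\xi^T)\big]+C+Cn^{3/10}\Pr[|Y|\ge y]. \tag{14}
$$

*Step 2: the chain rule.* Let $D_{i|X}=D_{X\cup i}-D_X$. It is nonnegative, and it increases with $X$ by strong subadditivity. Put $X_i=(T\cap[1,i-1])\cup(S\cap[i+1,n])$, which does not depend on whether $i\in T$.

Change $S$ into $T$ one site at a time, and expand $\eta D_T$ by the chain rule. This bounds the expectation on the right of (14) by
$$
C+\sum_i\mathbb E\Big[(1+\eta)\beta'D_{i|X_i}(\xi^{T\cup i})-(1-\beta')D_{i|X_i}(\xi^{T\setminus i})\Big]. \tag{15}
$$

*Step 3: continuity.* We claim that $\sqrt{D_{i|X}(\xi)+n^{-2}}$ is $C\sqrt{\log n}$-Lipschitz on the ball $\|\xi\|^2\le\Lambda$.

Let $\rho=\xi_{X\cup i}$ and $\sigma=\xi_X\otimes\pi$, so that $\rho\le d^2\sigma$. In eigenbases of $\rho$ and $\sigma$, let the measure $\mu$ put weight $\rho_a|\langle a|b\rangle|^2$ at the point $\log(\rho_a/\sigma_b)$. It has mass $\|\xi\|^2$, and
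$$
\int x\,d\mu=D_{i|X}(\xi),\qquad\int e^{-x}d\mu\le\|\xi\|^2,\qquad\int e^xd\mu\le d^2\|\xi\|^2 .
$$
For $x\le4\log n$ we have $x^2\le C\log n\,(x+e^{-x}-1)$, and for larger $x$ we have $x^2\le Cn^{-2}e^x$. Therefore
$$
\|(\log\rho-\log\sigma)\xi\|^2=\int x^2d\mu\le C\log n\,\big(D_{i|X}(\xi)+n^{-2}\big).
$$
Along a line segment, the derivative of $D_{i|X}$ is $2\operatorname{Re}\langle\dot\xi|(\log\rho-\log\sigma)\xi\rangle$, except at the finitely many points where a rank drops. The claim follows.

Because $(1+\eta)\beta'<1-\beta'$, the claim bounds (15) by
$$
C+C\log n\sum_i\mathbb E\|\xi^{T\cup i}-\xi^{T\setminus i}\|^2. \tag{16}
$$

*Step 4: moving one site.* Let $Y_0=Y_{T\setminus i}$ and $Y_1=Y_{T\cup i}$. Pass from one to the other by first removing $i$ from $S$ and then adding it to $T$. By (13) and operator monotonicity of the logarithm and of fractional powers,
$$
\|Y_1-Y_0\|\le3\log n,\qquad\|e^{\pm Y_1/4}e^{\mp Y_0/4}\|\le n .
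$$
The first bound and the Fourier representation of $u'$ give $\|u(Y_1)-u(Y_0)\|\le C(\log n)/y$. The second gives $\|\{|Y_1|\ge y\}\{|Y_0|<y/2\}\|\le2ne^{-y/8}$. Since $u=1$ on $[-y,y]$,
$$
\|\xi^{T\cup i}-\xi^{T\setminus i}\|\le\frac{C\log n}y\,\big\|\{|Y_0|\ge y/2\}\psi\big\|+Cne^{-y/8}.
$$
So (16) is at most $C+Cn^{1/5}(\log n)^3\Pr[|Y|\ge y/2]$. Together with (14), this proves the lemma. ∎

*Proof of Result 2.* Suppose that $m\ge d^{\,n-2l_0}$ for an integer $l_0$ with $|l_0-n\beta|\le K\sqrt n$. Let $q_j$ be the probability of exactly $l_0+j$ erasures. Stirling's formula gives three facts:

- $q_0$ is of order $\nu^2$;
- $q_j=(1+o(1))q_0$ uniformly for $|j|\le Cy$;
- $q_j\le\Lambda q_0$ for all $j$, with a constant $\Lambda$ depending only on $K$ and $\beta$.

We use this $\Lambda$ in the definition of $u$.

Let $a=2\log d$, and choose $\theta>0$ so small that $a_+:=(1+\eta)(1-\theta)a$ exceeds $a_-:=(1+\theta)a$. Lemma 8 with $x=a(j-\theta|j|)$ gives
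$$
F_{l_0+j}\le\Pr[Y>a_\pm j]+Ce^{-c|j|}+e^{-cn},
$$
with $a_+$ for $j>0$ and $a_-$ for $j\le0$. The erasure counts not covered by that lemma have exponentially small probability.

Put $A_+=\mathbb E[u(Y)^2Y_+]$ and $A_-=\mathbb E\min(Y_-,2y)$, where $Y_\pm$ are the positive and negative parts of $Y$. The fidelity $F$ of the code satisfies
$$
\begin{aligned}
F-\Pr[l\le l_0]&\le C\nu^2+\sum_{j>0}q_j\Pr[Y>a_+j]-\sum_{j\le0}q_j\Pr[Y\le a_-j]\\
&\le C\nu^2+q_0\Big(\frac{1+o(1)}{a_+}A_+-\frac{1-o(1)}{a_-}A_-\Big).
\end{aligned}
$$

We have $A_+-A_-\le\mathbb E[u(Y)^2Y]$ and $y\Pr[|Y|\ge y/2]\le2(A_++A_-)$. Since $n^{3/10}=o(y)$, Lemma 9 yields $A_+\le C+(1+o(1))A_-$. As $a_+>a_-$, the last bracket is bounded above by a constant. Thus
$$
F\le\Pr[l\le l_0]+C\nu^2
$$
uniformly over codes.

Take $l_0=\lfloor n\beta-\sqrt{n\beta(1-\beta)}\,\Phi^{-1}(\varepsilon)-b\rfloor$ with $b$ a sufficiently large constant. Berry–Esseen gives $F<1-\varepsilon$ for large $n$. Every code with error at most $\varepsilon$ therefore has $\log m<(n-2l_0)\log d$. This is the required outer bound, and the inner bound is that of [11, Theorem 3.1]. ∎

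## VI. Conclusion

A nonsingular input with positive coherent information gains $\frac12\log n$ over the normal approximation. The gain is optimal for generalized dephasing channels with $V_{\min}>0$. It is absent for the unassisted erasure channel with $0<\beta<\frac12$, whose optimal input is singular.

It is natural to ask how far this dichotomy extends. The first case to settle is amplitude damping, where Result 3 applies but we have no matching outer bound. Our results also do not cover dephasing channels with an optimal input of zero variance. Finally, our constants depend on the channel and on $\varepsilon$ and have not been optimized, so numerical bounds for short blocks would need further work.

## References

1. M. Tomamichel, M. Berta and J. M. Renes, *Quantum coding with finite resources*, arXiv:1504.04617. Numbering refers to the 2015 preprint.
2. S. Beigi, N. Datta and F. Leditzky, *Decoding quantum information via the Petz recovery map*, J. Math. Phys. 57, 082203 (2016).
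3. M. Tomamichel, M. M. Wilde and A. Winter, *Strong converse rates for quantum communication*, arXiv:1406.2946.
4. T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß and N. Wyderka, *Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels*, arXiv:2608.01308.
5. H.-C. Cheng and M. Tomamichel, *No information transmission through quantum channels above capacity*, arXiv:2609.08998.
6. S. Beigi and M. Tomamichel, *Strong converses for quantum channel capacities from blowing-up lemmata*, arXiv:2609.11771.
7. M. Can and M. M. Wilde, *One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing*, arXiv:2610.31501.
8. H.-C. Cheng, *Quantum communication: a discrimination approach*, arXiv:2610.40358.
9. A. Grootveld and M. M. Wilde, *Attaining the limits of quantum hypothesis testing: optimal errors up to constant factors*, arXiv:2612.22836.
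10. H. Mao and K. Fang, *Quantum capacity of all low-noise channels: exact solution and high orders*, arXiv:2612.20522.
11. M. M. Wilde, *Second-order asymptotics for the quantum and private capacities of the erasure channel*, arXiv:2611.32395.
12. Y. Polyanskiy, H. V. Poor and S. Verdú, *Channel coding rate in the finite blocklength regime*, IEEE Trans. Inf. Theory 56, 2307 (2010).
13. Y. Polyanskiy, *Channel coding: non-asymptotic fundamental limits*, PhD thesis, Princeton University (2010).
14. M. Tomamichel and V. Y. F. Tan, *A tight upper bound for the third-order asymptotics for most discrete memoryless channels*, IEEE Trans. Inf. Theory 59, 7041 (2013).
15. Y. Altuğ and A. B. Wagner, *The third-order term in the normal approximation for singular channels*, Proc. IEEE ISIT (2014).
16. N. Datta and R. Renner, *Smooth entropies and the quantum information spectrum*, IEEE Trans. Inf. Theory 55, 2807 (2009).
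17. M. Nussbaum and A. Szkoła, *The Chernoff lower bound for symmetric quantum hypothesis testing*, Ann. Statist. 37, 1040 (2009).
18. H.-C. Cheng and P.-C. Liu, *Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics*, arXiv:2606.06246.
19. P. Hayden, M. Horodecki, A. Winter and J. Yard, *A decoupling approach to the quantum capacity*, Open Syst. Inf. Dyn. 15, 7 (2008).
20. P. Hayden, P. W. Shor and A. Winter, *Random quantum codes from Gaussian ensembles and an uncertainty relation*, Open Syst. Inf. Dyn. 15, 71 (2008).
21. I. Devetak and P. W. Shor, *The capacity of a quantum channel for simultaneous transmission of classical and quantum information*, Commun. Math. Phys. 256, 287 (2005).
22. H. Tyagi and S. Watanabe, *Strong converse using change of measure arguments*, IEEE Trans. Inf. Theory 66, 689 (2020).
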